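# A Regret Lower Bound for Statewise Policy Optimization in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Optimization, Average Reward, Lower Bounds.

## Summary

Policy optimization from Monte Carlo returns treats a Markov decision process (MDP) as a collection of bandit problems, one per state. We ask how much regret this design costs in irreducible average reward MDPs with a recurrent state. Let $h$ bound the expected time to reach that state, let $C$ bound the coverage coefficient, and let $A$ be the number of actions. When $C\gtrsim h^{5/2}$ and the number of steps $T$ is large, the cost is a factor $\sqrt h$, up to logarithms.

## Contribution(s)

1. For $C\gtrsim h^{5/2}$ and $T\gtrsim h^3CA$, every *statewise* learner (Definition 4.3) has worst-case regret $\Omega(h\sqrt{CAT})$, even if its states exchange $T/h$ bits.
   **Context:** Unrestricted learners attain $\tilde O(\sqrt{hCAT})$ for large $T$. Levy et al. (2026) prove an episodic separation for local algorithms on instances that perturb one state.

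2. In the same regime, with known rewards and $T$ sufficiently large, we determine the optimal regret for every communication budget, up to logarithms.
   **Context:** The algorithm of Powell et al. (2026) is statewise, uses no communication, and has the guarantee $\tilde O(h^3\sqrt{CAT})$.

## Abstract

Powell, Kwon, Xie and Lyu (2026) obtain regret $\tilde O(h^3\sqrt{CAT})$ by policy optimization in irreducible average reward MDPs with a recurrent state. In their algorithm, the decision at a state depends only on the visits to that state, the rewards, and the regeneration times. We prove that every learner of this kind, even if its states exchange $B$ bits in total, has worst-case regret
$$\Omega\Big(\sqrt{hCAT\cdot\min\{h,\,1+T/B\}}\Big),$$
provided $C\gtrsim h^{5/2}$ and $T\gtrsim h^3CA$. With known rewards and sufficiently large $T$, this is tight up to logarithms for every $B$. So the factor $h^3$ can be lowered to $h$, and no further within this class without communication. The unrestricted rate requires a nearly linear number of bits.

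## 1 Introduction

Powell et al. (2026) showed that policy optimization (PO) achieves $\sqrt T$ regret in average reward MDPs that need not mix. They cut the trajectory into cycles at the visits to a recurrent state $\bar s$. Each state then runs mirror descent on the returns observed from that state to the end of a cycle. Their bound grows as $h^3$, whereas the regret of model-based methods grows as $\sqrt h$.

Better estimators can close part of this gap. But the algorithm also has a structural feature, shared with MDP-OOMD (Wei et al., 2020): the update at a state never uses which other states the trajectory passed through, apart from $\bar s$. We call such learners *statewise*.

**Question.** *How small can the regret of a statewise learner be, and how much must the states tell each other to do better?*

The following example suggests the answer.

**Example 1.1.** A cycle contains a random walk of about $h$ steps, followed by a payout of order $h$ that depends on where the walk ends. Each action slightly biases one step, and one step changes the expected payout by about $\sqrt h$. A learner that sees the step evaluates the action with variance about $h$. A learner that sees only the payout faces variance about $h^2$.

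This calculation is not a lower bound, because the states jointly know the whole trajectory. They could use each other's returns as control variates, exchange summary statistics, or signal through the rewards. We show that on a suitable version of the example none of this helps until the number of bits exchanged is comparable to the number of cycles.

**Contributions**

- Our main result is the lower bound of Theorem 5.1. It holds for $C\gtrsim h^{3/2}$ and $T\gtrsim h^3CA$, and reaches full strength at $C\gtrsim h^{5/2}$. The hard MDPs can be chosen periodic or uniformly mixing.
- Theorem 5.2 gives upper bounds that match it up to logarithms for $C\gtrsim h^{5/2}$, known rewards and large $T$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $T/0=\infty$. The symbols $O,\Omega,\lesssim,\gtrsim$ hide absolute constants, and a tilde also hides logarithms. The norm $\|\cdot\|$ is Euclidean. Entropy $\mathrm{Ent}$ and divergence $\mathrm{KL}$ are in nats.

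## 2 Related Work

**Unrestricted learners.** Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$ for $S$ states and diameter $D$. The corresponding rate in terms of the bias span is attained by Zhang & Ji (2019), Boone & Zhang (2024) and Zamir et al. (2026). In our setting the span is at most $2h$ and $S\le C$. A lower bound above $\sqrt{hCAT}$ for large $T$ must therefore restrict the learner.

**Policy optimization.** Placing one learner at each state goes back at least to Wheeler & Narendra (1986). Wei et al. (2020) and Powell et al. (2026) give statewise algorithms with $\sqrt T$ regret. Cheikhi & Russo (2023) compare Monte Carlo and temporal difference estimators for policy evaluation.

The closest lower bound is Theorem 5.2 of Levy et al. (2026), for local algorithms in episodic MDPs with horizon $H$ and $K$ episodes. It gives regret $\Omega(H^{3/2}\sqrt{AK/S})$ on instances that perturb one state. They note that the regret on any one of these instances is only of that order. An appendix discusses simultaneous perturbations and exhibits covert signalling through returns. Our Corollary 5.4 gives $\Omega(H^{3/2}\sqrt{SAK})$ on a single instance, for $S\gtrsim H^{5/2}$ and large $K$. It permits both covert signalling and $K$ bits of explicit communication.

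**Communication lower bounds.** Hadar et al. (2019), building on Liu et al. (2017), proved that two parties need $\Omega(\varepsilon^{-2})$ bits to estimate a correlation to accuracy $\varepsilon$. We borrow their idea that conditioning on a transcript reweights each party's data separately, and so leaves a weak correlation largely intact. Their samples are i.i.d. Here there are many parties with dependent data, and actions and messages affect later samples.

**Table 1:** Regret bounds. Our bounds require the conditions in Section 5.

| Source | Learner | Regret |
|---|---|---|
| Zamir et al. (2026) | Unrestricted | $\tilde O(\sqrt{hSAT}+hS^2A)$ |
| Wei et al. (2020), uniform mixing | Statewise, $B=0$ | $\tilde O(t_{\rm mix}^{3/2}\sqrt{CAT})$ |
| Powell et al. (2026) | Statewise, $B=0$ | $\tilde O(h^3\sqrt{CAT})$ |
| Theorem 5.1 | Statewise, $B\le T/h$ | $\Omega(h\sqrt{CAT})$ |
| Theorem 5.2 | Statewise, $B=0$ | $O(h\sqrt{CAT\log T})$ |

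## 3 Preliminaries

An MDP has $S$ states, $A\ge2$ actions, an unknown transition kernel, and rewards $r(s,a)\in[0,1]$. It starts at $s_0=\bar s$. A stationary policy $\pi$ has stationary distribution $\mu^\pi$ and gain $J^\pi$. An optimal policy $\pi^*$ has gain $J^*$. With $r_t=r(s_t,a_t)$, the regret is $R_T=\sum_{t<T}(J^*-r_t)$.

Let $\tau=\inf\{t\ge1:s_t=\bar s\}$, and define
$$Q^\pi(s,a)=\mathbb E^\pi_{s,a}\sum_{t<\tau}(r_t-J^\pi),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$
Under the assumptions below, these solve the Bellman equation, with $V^\pi(\bar s)=0$, $|V^\pi|\le h$ and $|Q^\pi|\le2h$. A cycle from $\bar s$ has mean length $\bar\tau=\mathbb E^\pi_{\bar s}\tau$ and mean reward $\bar R=\bar\tau J^\pi$. On average it visits $s$ exactly $\bar\tau\mu^\pi(s)$ times. The performance difference identity reads
$$J^*-J^\pi=\sum_s\mu^{\pi^*}(s)\,\big\langle\pi^*(\cdot|s)-\pi(\cdot|s),\,Q^\pi(s,\cdot)\big\rangle.\tag{1}$$
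See Powell et al. (2026, Sections 9–10) for these facts.

Put $\mathrm{gap}(s,a)=V^{\pi^*}(s)-Q^{\pi^*}(s,a)\ge0$. Telescoping the Bellman equation gives
$$\mathbb E R_T\ge\mathbb E\sum_{t<T}\mathrm{gap}(s_t,a_t)-h.\tag{2}$$

## 4 Assumptions, Construction and Algorithm

### 4.1 Assumptions

We use the two assumptions of Powell et al. (2026).

**Assumption 4.1.** Every stationary policy induces an irreducible chain, and $C_{\rm cov}:=\sup_\pi\sum_s\mu^{\pi^*}(s)/\mu^\pi(s)\le C$.

**Assumption 4.2.** The state $\bar s$ is known, and $\sup_\pi\max_s\mathbb E^\pi_s\tau\le h$ for an integer $h$.

Let $t_{\rm hit}=\sup_\pi\max_s1/\mu^\pi(s)$. Then $S\le C_{\rm cov}\le t_{\rm hit}$. For $\bar t\ge C$, let $\mathcal M(h,C,\bar t,A)$ be the class of MDPs with $A$ actions that satisfy both assumptions and have $t_{\rm hit}\le\bar t$. Learners know these four parameters, the state space and $T$.

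**Definition 4.3 (Statewise learner).** There is one agent for each state.

- The *public information* at time $t$ consists of a shared random seed, the time, all past rewards, the times of all visits to $\bar s$ so far, and a blackboard.
- Agent $s$ also knows the times of all visits to $s$ so far and the actions taken there.
- After $s_t$ is drawn, bits may be written on the blackboard one at a time. The public information determines whether another bit is written. It also designates the writer, either by name or as "the agent of the current state". The bit is any function of the writer's information.
- Agent $s_t$ then chooses $a_t$ as any function of its information.

The learner has *budget* $B$ if, on each MDP considered, the expected total number of bits written is at most $B$.

There is no restriction on memory or computation, and policies need not be stationary. Algorithm 1 of Powell et al. has $B=0$. Its gain estimate uses only public information, and its estimate of $Q^\pi(s,\cdot)$ uses only the information of agent $s$. MDP-OOMD also has $B=0$. A budget of $T\lceil\log_2S\rceil$ suffices to simulate any learner.

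### 4.2 The Hard Instances

Fix integers $H\ge2$ and $n\ge1$, and a number $0<\varepsilon\le1/(8H)$. Set
$$L=\lceil2\pi\sqrt H\rceil,\qquad\varphi=2\pi/L,\qquad S_0=HLn.$$
Besides $\bar s$, there are two kinds of states:

- $S_0$ *decision states* $(j,x,i)\in[H]\times\mathbb Z_L\times[n]$, with *layer* $j$, *level* $x$ and *label* $i$;
- $2H$ *payout states* $(y,u)\in\{0,1\}\times[H]$.

The reward is $y$ at $(y,u)$ and zero elsewhere. The unknown parameter $\theta$ assigns a value in $\{0,\varepsilon\}$ to each pair $\sigma=(s,a)$ of a decision state and an action. The process repeats the following *tour*.

1. From $\bar s$, move to $(1,x_1,i_1)$ with $(x_1,i_1)$ uniform.
2. In layer $j$, let $\sigma_j$ be the current state–action pair. Draw $\Delta_j\in\{\pm1\}$ with mean $\theta(\sigma_j)$, and set $x_{j+1}=x_j+\Delta_j$. If $j<H$, move to $(j+1,x_{j+1},i_{j+1})$ with a fresh uniform label.
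3. After layer $H$, draw an outcome $y\sim q(\cdot|x_{H+1})$, where $q(1|x)=(1+\sin\varphi x)/2$. Pass through $(y,1),\dots,(y,H)$ and return to $\bar s$.

This is the *periodic variant*. In the *lazy variant*, the process instead stays at $\bar s$ with probability $1-1/H$ at each step.

The labels separate each decision from its effect. Layer $j$ knows which state acted, while the direction of the step shows only in later layers.

### 4.3 Algorithm Details

The following learner has $B=0$ and serves to show that the lower bound is tight. It keeps the policy update of Wei et al. and Powell et al. and changes the estimator. The new estimator is a variant of the classical every-visit regenerative estimator (Marbach & Tsitsiklis, 2001).

**Algorithm 1.** Set
$$\ell=1+2h\lceil8\log_2T\rceil,\qquad M=\lceil200\,\ell\,\bar t\log T\rceil,\qquad\eta=\frac Mh\sqrt{\frac{A\log T}{CT}}.$$
Start with $\pi_1=\pi_1'$ uniform. In episode $k$, follow $\pi_k$ for $2M$ cycles and proceed as follows.

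1. Over the first $M$ cycles, let $\hat\tau$ and $\hat R$ be the average cycle length and cycle reward, with each term capped at $\ell$. Let $N_s$ count the visits to $s$ in these cycles, and put $n_s=1+\lfloor N_s/4\rfloor$.
2. Let $t_1<\dots<t_{N_s'}$ be the visits to $s$ in the last $M$ cycles. Let $Y_e$ be the sum of $\hat\tau r_t-\hat R$ from time $t_e$ to the end of its cycle, stopped after at most $\ell$ terms. Set
$$\hat g_k(s,a)=\frac1{n_s}\sum_{e\le n_s\wedge N_s'}\Big(\frac{\mathbf 1(a_{t_e}=a)}{\pi_k(a|s)}-1\Big)Y_e.$$
3. Let $D_\psi$ be the Bregman divergence of $\psi(p)=-\sum_a\log p(a)$. Maximizing over action distributions $p$, update
$$\begin{aligned}\pi'_{k+1}(\cdot|s)&=\arg\max_p\ \eta\langle p,\hat g_k(s,\cdot)\rangle-D_\psi(p,\pi'_k(\cdot|s)),\\ \pi_{k+1}(\cdot|s)&=\arg\max_p\ \eta\langle p,\hat g_k(s,\cdot)\rangle-D_\psi(p,\pi'_{k+1}(\cdot|s)).\end{aligned}$$

## 5 Theoretical Analysis

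**Theorem 5.1 (Lower bound).** There are absolute constants $c,c_0>0$ with the following property. Let $h\ge5$, $A\ge2$, $C\ge12h^{3/2}$, $B\ge0$ and $T\ge c_0h^3CA$. There is a finite family in $\mathcal M(h,C,C,A)$, with a common state space and reward function, such that every statewise learner with budget $B$ has
$$\mathbb ER_T\ge c\sqrt{hCAT\cdot\min\Big\{h,\ 1+\frac TB,\ \frac C{h^{3/2}}\Big\}}$$
on some member. The family can be chosen so that every policy is periodic, or so that every policy has mixing time at most $22h$.

**Theorem 5.2 (Upper bounds).** There is a polynomial $T_0(h,\bar t,A)$ such that the following hold on $\mathcal M(h,C,\bar t,A)$ for $T\ge T_0$.

(i) Algorithm 1 has $\mathbb ER_T=O(h\sqrt{CAT\log T})$.

(ii) If rewards are known and $B\ge T/h$, some statewise learner with budget $B$ has $\mathbb ER_T=\tilde O\big(\sqrt{hSAT(1+T/B)}\big)$.

Since $S\le C$, the two theorems give the optimal rate.

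**Corollary 5.3.** Let $h\ge5$, $\bar t\ge C\ge12h^{5/2}$ and $T\ge\max\{T_0,c_0h^3CA\}$. With known rewards, the minimax regret of statewise learners with budget $B$ on $\mathcal M(h,C,\bar t,A)$ is
$$\tilde\Theta\Big(\sqrt{hCAT\cdot\min\{h,\,1+T/B\}}\Big).$$

For example, suppose a critic publishes the current state and its estimated value, using $O(\log T)$ bits, once every $m\le h$ steps. If this is the only communication, then in the regime of Corollary 5.3 the worst-case regret is $\tilde\Omega(\sqrt{m\,hCAT})$.

**Corollary 5.4 (Episodic MDPs).** Let $n\ge H\ge2$, $S=1+2H+S_0$ and $K\ge8SAH^2$. Every statewise learner with budget $K$ has expected regret $\Omega(H^{3/2}\sqrt{SAK})$ over $K$ episodes on some layered MDP with horizon $2H+1$, known rewards, and $S$ states in total.

The lower bounds rest on the following lemma. Run $K$ tours of the periodic variant, and let $P_\theta^s$ be the law of everything that agent $s$ then knows. Define
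$$I=\min\{HK,\ B+K+HK/n\}.$$

**Lemma 5.5.** For every statewise learner with budget $B$ and every $\theta$,
$$\sum_{(s,a):\,\theta(s,a)=0}\mathrm{KL}\big(P^s_\theta\,\big\|\,P^s_{\theta+\varepsilon\mathbf 1_{(s,a)}}\big)\le2\varepsilon^2I.$$

For an observer of the whole trajectory, the same sum at $\theta=0$ is about $\varepsilon^2HK/2$. So when $n\ge H$, a blackboard bit or a tour's outcome is worth at most a constant number of observed transitions.

To deduce Theorem 5.1, we plant a better action at many states at once and take $\varepsilon^2$ of order $S_0A/I$. By Lemma 5.5, a constant fraction of these states cannot find it. Each mistake costs about $\varepsilon\sqrt H$, and there are about $HK$ mistakes. Sections 7–9 give the proof, and Section 10 proves Theorem 5.2.

## 6 Conclusion

For $C\gtrsim h^{5/2}$ and large $T$, statewise PO without communication has optimal regret $\tilde\Theta(h\sqrt{CAT})$. No change of estimator, regularizer or step size within this class reaches the model-based rate. The lower bound gives no such separation for methods that use the next state at every step, such as one-step actor–critic methods. We have not determined the optimal statewise rate for $C\ll h^{5/2}$ or for small $T$.

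## 7 Properties of the Hard Instances

**Lemma 7.1.** The following hold for every $\theta$.

(i) For any learner and any earlier history, a tour visits each given state with probability at least $7/(8Ln)$.

(ii) In both variants every policy is irreducible, Assumption 4.2 holds with $h=2H+1$, and $t_{\rm hit}\le4S_0$.

(iii) The periodic variant has period $2H+1$. The lazy variant has mixing time at most $44H$.

*Proof.* The variables $(x_1,i_1,\Delta_1,\dots,i_H,\Delta_H)$ of a tour have density at least $(1-\varepsilon)^H\ge7/8$ with respect to the uniform law. Under the uniform law, each $(x_j,i_j)$ is uniform and $y$ is a fair bit. This proves (i) and irreducibility.

A tour has mean length at most $3H$, including the wait at $\bar s$. Hence $\mu^\pi(s)\ge7/(24HLn)\ge1/(4S_0)$. Every other state reaches $\bar s$ within $2H$ steps, which proves (ii).

The period is clear. In the lazy variant, from any state, the process is at $\bar s$ after $2H$ steps with probability at least $(1-1/H)^{2H}\ge1/16$. Doeblin's bound and $(15/16)^{22}<1/4$ give (iii). ∎

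Call a decision state $(j,x,i)$ *steep* if $\cos\varphi x\ge1/2$. At least $2\lfloor L/6\rfloor+1\ge L/4$ levels qualify, so there are at least $S_0/4$ steep states.

**Lemma 7.2.** If $s$ is steep, $\theta(s,a)=\varepsilon$ and $\theta(s,a')=0$, then $\mathrm{gap}(s,a')\ge\varepsilon\sqrt H/32$ in both variants.

*Proof.* Actions do not affect the length of a tour. The gaps are therefore those for maximizing the reward of one tour.

Let $v_j(x)$ be the optimal expected tour reward given $x_j=x$, before the label is drawn. In particular $v_{H+1}(x)=Hq(1|x)$. Write $\nabla v(x)=v(x+1)-v(x-1)$ and $\Gamma=H\sin\varphi$. For $\theta=0$ the values are
$$v^0_j(x)=\tfrac H2\big(1+(\cos\varphi)^{H+1-j}\sin\varphi x\big),\qquad\nabla v_j^0(x)=\Gamma(\cos\varphi)^{H+1-j}\cos\varphi x.$$
Since $\varphi^2\le1/H$, we have $(\cos\varphi)^H\ge1/2$. Since $L\le8\sqrt H$, we have $\Gamma\ge4H/L\ge\sqrt H/2$.

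For general $\theta$, telescoping shows that any policy started from $x_j=x$ earns
$$v_j^0(x)+\tfrac12\sum_{l=j}^H\mathbb E\big[\theta(\sigma_l)\nabla v^0_{l+1}(x_l)\big].$$
Thus $|v_j-v_j^0|\le H\varepsilon\Gamma/2\le\Gamma/16$. At a steep state this gives $\nabla v_{j+1}(x)\ge\Gamma/4-\Gamma/8\ge\sqrt H/16$. The values of $a$ and $a'$ differ by $\frac\varepsilon2\nabla v_{j+1}(x)$. ∎

## 8 Proof of Lemma 5.5

The seed has the same law for every $\theta$, so each divergence is the average of its values given the seed. We prove two bounds, one free of $B$ and one affine in $B$. We may therefore fix the seed and assume that the learner is deterministic.

Superscripts index tours. For example, $i_j=(i_j^1,\dots,i_j^K)$, and $\Delta_j^{>k}$ lists the layer-$j$ steps of the tours after tour $k$. Let $W$ consist of the $K$ outcomes followed by all blackboard bits. Define
$$F_j=(x_1,i_1,\Delta_1,\dots,i_{j-1},\Delta_{j-1}),\qquad Z=F_{H+1},\qquad O_j=(W,F_j,i_j).$$
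Note that $F_j$ determines $x_j$. Everything known to an agent in layer $j$ is a function of $O_j$. By data processing, it suffices to bound divergences between laws of $O_j$. All expectations below are under $P=P_\theta$.

**Step 1: Factorization.** Fix a value $w$ of $W$. It determines when each bit is written and, if the writer is a decision state, the layer of the writer. Agents at $\bar s$ and at payout states know only functions of $w$. So the requirement that every bit of $w$ agree with its writer's rule splits into one condition per layer and one condition on $w$ alone.

Writing $U$ for the uniform law of $Z$, we obtain
$$P(z,w)=U(z)\,\phi_0(w)\prod_j\phi_j(w,x_j,i_j)\prod_{j,k}\big(1+\theta(\sigma_j^k)\Delta_j^k\big)\prod_kq(y^k|x^k_{H+1}).\tag{3}$$
Here each $\phi_j$ is $\{0,1\}$-valued, and $\sigma_j^k$ is a function of $(w,x_j,i_j^{\le k})$.

Fix a layer $j$ and drop its subscript from $i$, $\Delta$ and $\sigma$. The factors in (3) belonging to later layers do not involve $i$. Summing out the variables of those layers gives, for some functions $\Phi$ and $\Psi$,
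$$P(w,F_j,i,\Delta)=\Phi(w,F_j,i)\,\Psi(w,F_j,\Delta)\prod_k\big(1+\theta(\sigma^k)\Delta^k\big).\tag{4}$$

Let $\mathcal G_k=(W,F_j,i^{<k},\Delta^{>k})$. It contains the past labels and the future steps of this layer. Summing (4) over $\Delta^{<k}$ shows that the law of $\Delta^k$ given $(O_j,\Delta^{>k})$ is proportional to
$$\Psi_k(\Delta^k)\big(1+\theta(\sigma^k)\Delta^k\big),$$
where the function $\Psi_k$ is determined by $\mathcal G_k$. Its mean is therefore
$$m_k=\tanh\big(\alpha_k+\operatorname{artanh}\theta(\sigma^k)\big),\tag{5}$$
with $\alpha_k\in[-\infty,\infty]$ determined by $\mathcal G_k$.

**Step 2: The divergence that remains hidden.** Fix a pair $\sigma$ in layer $j$ with $\theta(\sigma)=0$. Let $P'$ be the law under $\theta+\varepsilon\mathbf 1_\sigma$. Put $b=\operatorname{artanh}\varepsilon$ and $p_k(\sigma)=P(\sigma^k=\sigma\mid\mathcal G_k)$. Each play of $\sigma$ contributes $-\frac12\log(1-\varepsilon^2)=\log\cosh b\le b^2/2$ to the full divergence. Hence
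$$\mathrm{KL}(P\|P')\le\frac{b^2}2\sum_k\mathbb E\,p_k(\sigma).\tag{6}$$
Summing (6) over all pairs and layers gives $b^2HK/2\le2\varepsilon^2HK$, which is the first bound.

For the second bound, we subtract the part of (6) that $O_j$ does not reveal. Let $\mathrm{kl}(u,u')$ be the divergence between signs with means $\tanh u$ and $\tanh u'$. Formula (5) also holds under $P'$, with some $\alpha_k'$ determined by $\mathcal G_k$. The laws $P$ and $P'$ have the same support, so $\alpha_k'$ is finite exactly when $\alpha_k$ is.

Reveal $O_j$ and then $\Delta^K,\dots,\Delta^1$. The chain rule gives
$$\mathrm{KL}(P_{O_j}\|P'_{O_j})\le\mathrm{KL}(P\|P')-\sum_k\mathbb E\,\mathrm{kl}(u_k,u_k+d_k),\tag{7}$$
where
$$u_k=\alpha_k+\operatorname{artanh}\theta(\sigma^k),\qquad d_k=\alpha_k'-\alpha_k+b\,\mathbf 1(\sigma^k=\sigma).$$
Terms with infinite $\alpha_k$ are zero, and (8) below is trivial for them.

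We have $\mathrm{kl}(u,u+d)=\int_0^d(d-v)\operatorname{sech}^2(u+v)\,dv$. Also $\log\operatorname{sech}^2$ is $2$-Lipschitz and $|u_k-\alpha_k|\le b$. Restricting the integral to $|v|\le|d_k|\wedge b$ gives
$$\mathrm{kl}(u_k,u_k+d_k)\ge\tfrac12e^{-4b}\operatorname{sech}^2(\alpha_k)\,(|d_k|\wedge b)^2.$$

Given $\mathcal G_k$, the variable $|d_k|\wedge b$ takes one value $\lambda_1$ with probability $p=p_k(\sigma)$ and another value $\lambda_0$ otherwise. The two values of $d_k$ differ by $b$, so $\lambda_0+\lambda_1\ge b$. By Cauchy–Schwarz, $p\lambda_1^2+(1-p)\lambda_0^2\ge p(1-p)b^2$. Therefore
$$\mathbb E\big[\mathrm{kl}(u_k,u_k+d_k)\mid\mathcal G_k\big]\ge\frac{b^2}2e^{-4b}(1-\tanh^2\alpha_k)\,p_k(\sigma)\big(1-p_k(\sigma)\big).\tag{8}$$
Combining (6)–(8),
$$\mathrm{KL}(P_{O_j}\|P'_{O_j})\le\frac{b^2}2\sum_k\mathbb E\Big[p_k(\sigma)\big(4b+\tanh^2\alpha_k+p_k(\sigma)\big)\Big].$$

Neither $P$ nor $\alpha_k$ depends on $\sigma$. Moreover $\sum_\sigma p_k(\sigma)=1$, and (5) gives $\tanh^2\alpha_k\le m_k^2+2b$. We now sum over pairs and restore the layer index. The left side of the lemma is at most
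$$\frac{b^2}2\sum_{j,k}\mathbb E\Big[6b+m_{j,k}^2+\sum_\sigma p_{j,k}(\sigma)^2\Big].\tag{9}$$

**Step 3: Charging the remaining terms to the transcript.** Let $\mathcal D=\mathbb E\,\mathrm{KL}(P_{Z|W}\|U)$. We expand $\mathcal D$ by the chain rule in two orders. All terms in both expansions are nonnegative.

First reveal $x_1$. Then, for $j=1,\dots,H$, reveal $i_j$ followed by $\Delta_j^K,\dots,\Delta_j^1$. When $\Delta_j^k$ is revealed, its conditional mean is $m_{j,k}$. Pinsker's inequality gives
$$\sum_{j,k}\mathbb E\,m_{j,k}^2\le2\mathcal D.\tag{10}$$

For the second order, reveal $x_1$ and all the steps. Then reveal the labels layer by layer, in increasing order of $k$. Let $\rho_{j,k}$ be the conditional law of $i_j^k$ when it is revealed. The conditioning at that point includes $\mathcal G_{j,k}$. A pair determines its label, so merging pairs with the same label and applying Jensen's inequality gives
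$$\mathbb E\sum_\sigma p_{j,k}(\sigma)^2\le\mathbb E\|\rho_{j,k}\|^2.$$
For any law $\rho$ on $[n]$, Pinsker's inequality gives
$$\|\rho\|^2=\tfrac1n+\|\rho-\mathrm{unif}\|^2\le\tfrac1n+2\,\mathrm{TV}(\rho,\mathrm{unif})^2\le\tfrac1n+\mathrm{KL}(\rho\|\mathrm{unif}).$$
Hence
$$\sum_{j,k}\mathbb E\sum_\sigma p_{j,k}(\sigma)^2\le\frac{HK}n+\mathcal D.\tag{11}$$

**Step 4: Bounding $\mathcal D$.** The factors $\phi_j$ and $q$ in (3) are at most one. Thus
$$\mathcal D=\mathrm{Ent}(W)+\mathbb E\log\frac{P(Z,W)}{U(Z)}\le\mathrm{Ent}(W)+\sum_{j,k}\mathbb E\big[\theta(\sigma_j^k)\Delta_j^k\big]\le\mathrm{Ent}(W)+\varepsilon^2HK.$$
Given the outcomes, the bits written so far determine whether another bit follows. So $W$ ranges over a prefix-free set of binary strings, with mean length at most $K+B$. It follows that $\mathrm{Ent}(W)\le(K+B)\log2$.

Since $\varepsilon\le1/(8H)\le1/16$, we have $b\le1.01\varepsilon$. By (10) and (11), the quantity (9) is at most
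$$0.52\,\varepsilon^2\Big(6bHK+3\varepsilon^2HK+3(K+B)\log2+\frac{HK}n\Big)\le2\varepsilon^2\Big(B+K+\frac{HK}n\Big).\qquad∎$$

## 9 Proof of Theorem 5.1

**Proposition 9.1.** Let $K\ge8S_0AH^2$ and $\varepsilon^2=S_0A/(512I)$. For every statewise learner with budget $B$, there is a $\theta$ for which the expected sum of gaps over $K$ tours of the periodic variant is at least
$$2^{-18}HK\sqrt{HS_0A/I}.$$

*Proof.* Since $I\ge K$, we have $\varepsilon\le1/(8H)$ as required.

Draw $\theta$ as follows. Independently at each steep state, with probability $1/2$, give one uniformly chosen action the value $\varepsilon$. All other entries are zero. Let $\theta^{s,0}$ be $\theta$ with its entries at $s$ set to zero, and let $\theta^{s,a}=\theta^{s,0}+\varepsilon\mathbf 1_{(s,a)}$. Write $\mathrm{Avg}$ for the average over $\theta$, a uniform steep state $s$, and a uniform action $a$.

Average Lemma 5.5 over $\theta$, keeping only the steep states at which $\theta$ vanishes. Each steep state has this property with probability $1/2$, independently of the others. There are at least $S_0/4$ steep states, so
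$$\mathrm{Avg}\ \mathrm{KL}\big(P^s_{\theta^{s,0}}\|P^s_{\theta^{s,a}}\big)\le\frac{16\varepsilon^2I}{S_0A}=\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

Let $N_s$ and $N_{s,a}$ count the visits to $s$ and the plays of $(s,a)$. The events $\{N_{s,a}>N_s/2\}$ are known to agent $s$ and are disjoint for different $a$. Therefore
$$\mathrm{Avg}\ P_{\theta^{s,a}}(N_{s,a}>N_s/2)\le\frac1A+\frac18\le\frac58.$$

Put $\nu=K/(Ln)\ge64$. By Lemma 7.1(i), $N_s$ stochastically dominates a binomial variable with mean $\nu/2$. Chebyshev's inequality gives $P(N_s<\nu/4)\le8/\nu\le1/8$ for every parameter. So, with average probability at least $1/4$ under $\theta^{s,a}$, we have $N_s-N_{s,a}\ge\nu/8$.

By Lemma 7.2, the expected sum of gaps under the random $\theta$ is at least
$$\frac{S_0}4\cdot\frac12\cdot\frac14\cdot\frac\nu8\cdot\frac{\varepsilon\sqrt H}{32}=2^{-13}\varepsilon H^{3/2}K.$$
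Substituting $\varepsilon$ finishes the proof. ∎

*Proof of Theorem 5.1.* Take
$$H=\Big\lfloor\frac{h-1}2\Big\rfloor,\qquad n=\Big\lfloor\frac C{4HL}\Big\rfloor,\qquad K=\Big\lfloor\frac T{6H}\Big\rfloor,$$
and define $I$ and $\varepsilon$ with $2B$ in place of $B$. Since $C\ge12h^{3/2}\ge4HL$, we have $n\ge1$, $n\gtrsim C/h^{3/2}$ and $C/8\le S_0\le C/4$. By Lemma 7.1, both variants lie in $\mathcal M(h,C,C,A)$ and have the stated periodicity or mixing time. For large $c_0$ we also have $K\ge8S_0AH^2$.

In the periodic variant, $K$ tours end by time $T$. In the lazy variant this happens with probability at least $1/2$, by Markov's inequality. The event depends only on the waiting times at $\bar s$, whose law involves neither $\theta$ nor the learner. Condition on this event and put the waiting times into the seed. This produces a statewise learner for $K$ tours of the periodic variant, with budget $2B$.

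In either variant, Proposition 9.1 and (2) give a parameter for which
$$\mathbb ER_T\ge2^{-19}\sqrt{HS_0A\cdot HK\cdot\frac{HK}I}-h.$$
We have $HS_0A\cdot HK\gtrsim hCAT$, and
$$\frac{HK}I\ge\max\Big\{1,\ \frac13\min\Big\{\frac{HK}{2B},\,H,\,n\Big\}\Big\}\gtrsim\min\Big\{h,\ 1+\frac TB,\ \frac C{h^{3/2}}\Big\}.$$
For large $c_0$, the term $h$ is at most half of the first term. ∎

*Proof of Corollary 5.4.* Treat each tour as an episode. The expected regret is then the expected sum of gaps. With $B=K$ and $n\ge H$, we have $I\le3K$ and $S_0\ge S/2$. Now apply Proposition 9.1. ∎

## 10 Proof of Theorem 5.2

### 10.1 Guarantees for the Estimate

Fix a policy $\pi$ and a state $s$. For $f\in\{r,1\}$, define
$$Q_f(s,a)=\mathbb E^\pi_{s,a}\sum_{t<\tau}f(s_t,a_t),\qquad V_f(s)=\sum_a\pi(a|s)Q_f(s,a),\qquad\mathrm{Adv}_f=Q_f-V_f.$$
Algorithm 1 estimates
$$g^\pi:=\bar\tau\,\mathrm{Adv}_r-\bar R\,\mathrm{Adv}_1=\bar\tau\,(Q^\pi-V^\pi).$$
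Let $\chi_f$ be the vector with entries $\pi(a|s)\mathrm{Adv}_f(s,a)$, and write $\|v\|_\pi^2=\sum_a\pi(a|s)^2v(a)^2$.

From $\tau^2\le2\sum_{t<\tau}(\tau-t)$ we get $\mathbb E_s\tau^2\le2h\,\mathbb E_s\tau$. Now reveal the actions and states of a cycle one at a time. The Doob martingale of $\sum_{t<\tau}f$ has increment $\mathrm{Adv}_f(s_t,a_t)$ when $a_t$ is revealed. Orthogonality of the increments gives $\bar\tau\mu^\pi(s)\sum_a\pi(a|s)\mathrm{Adv}_f(s,a)^2\le2h\bar\tau$. Hence
$$\|\chi_f\|^2\le2h/\mu^\pi(s).\tag{12}$$

Follow $\pi$ forever. At the $e$-th visit to $s$, let $\xi_e$ be the indicator vector of the action minus $\pi(\cdot|s)$. Let $G_e$ be the sum of $f$ from that visit to the end of its cycle. These returns overlap, but the overlap costs only a constant factor.

**Lemma 10.1.** For every integer $m\ge1$, $\ \mathbb E\big\|\frac1m\sum_{e\le m}\xi_eG_e-\chi_f\big\|^2\le32h^2/m$.

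*Proof.* The excursions between successive visits to $s$ are i.i.d. Let $D_e$ indicate that the current cycle ends during excursion $e$, and put $p=\mathbb ED_e>0$ and $V=V_f(s)$. Then
$$G_e-V=\delta_e+(1-D_e)(G_{e+1}-V),$$
where $\delta_e$ depends only on excursion $e$. Since $G_{e+1}$ is independent of that excursion, $\mathbb E\delta_e=0$ and $\mathbb E\delta_e^2=p\operatorname{Var}G_e\le2ph^2$.

Iterating the identity gives
$$\sum_{e\le m}\xi_eG_e=\sum_{e\le m}\xi_e(V+\delta_e)+\sum_{e\ge1}z_e\delta_e,$$
where $z_1=0$ and $z_{e+1}=(1-D_e)\big(z_e+\mathbf 1(e\le m)\xi_e\big)$.

The first sum has i.i.d. terms with mean $\chi_f$. Their second moment is at most $2\,\mathbb EG_e^2\le4h^2$.

For the second sum, we use $\mathbb E\xi_e=0$, $\mathbb E\|\xi_e\|^2\le1$ and $\|z+\xi_e\|^2\ge\|z\|^2/2-2$. These give
$$\mathbb E\|z_{e+1}\|^2\le(1-p/2)\,\mathbb E\|z_e\|^2+3\cdot\mathbf 1(e\le m).$$
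Thus $\sum_e\mathbb E\|z_e\|^2\le6m/p$. The terms $z_e\delta_e$ are martingale differences, so their sum has second moment at most $12mh^2$. Finally, $2(4+12)=32$. ∎

**Lemma 10.2.** Let $T\ge T_0$, and condition on the history before episode $k$, with $\pi_k=\pi$. Then:

(i) $\sum_a\pi(a|s)|\hat g_k(s,a)|\le2\ell^2$;

(ii) $|\mathbb E\hat g_k(s,a)-g^\pi(s,a)|\lesssim T^{-4}$;

(iii) $\mathbb E\|\hat g_k(s,\cdot)-g^\pi(s,\cdot)\|_\pi^2\lesssim h^2\bar\tau/(M\mu^\pi(s))$.

*Proof.* Part (i) follows from $|Y_e|\le\ell^2$.

We may assume $\ell,M\le T$. Apply Markov's inequality in blocks of $2h$ steps. From any state or state–action pair, it gives $P(\tau>\ell)\le T^{-8}$ and $\mathbb E(\tau-\ell)_+\le hT^{-8}$.

Put $\gamma=\bar\tau\mu^\pi(s)\ge1/\bar t$. Let $\mathcal E$ be the event that all $2M$ cycles have length at most $\ell$ and $N_s,N_s'\in(M\gamma/2,3M\gamma/2)$. The visit counts per cycle, capped at $\ell$, are i.i.d. with mean in $[0.9\gamma,\gamma]$. Chernoff's bound and a union bound give $P(\mathcal E^c)\le T^{-6}$. On $\mathcal E$ we have $M\gamma/8\le n_s\le N_s'$.

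(ii) Let $\mathrm{Adv}_f^\ell$ be defined with $\tau\wedge\ell$ in place of $\tau$. Whether a visit is used is known before its action is drawn. The strong Markov property therefore gives
$$\mathbb E\hat g_k(s,a)=\mathbb E\Big[\frac{n_s\wedge N_s'}{n_s}\big(\hat\tau\,\mathrm{Adv}^\ell_r(s,a)-\hat R\,\mathrm{Adv}_1^\ell(s,a)\big)\Big].$$
Replacing the fraction by one costs $O(\ell^2T^{-6})$. Removing the caps costs $O(h^2T^{-8})$.

(iii) Let $\tilde\tau$ and $\tilde R$ be the uncapped averages over the first $M$ cycles. Their variances are at most $2h\bar\tau/M$, and their second moments are at most $3\bar\tau^2$. Let $X_f$ be the average in Lemma 10.1 with $m=n_s$, computed as if the second half of the episode continued forever. On $\mathcal E$, the vector with entries $\pi(a|s)(\hat g_k-g^\pi)(s,a)$ equals
$$\tilde\tau(X_r-\chi_r)-\tilde R(X_1-\chi_1)+(\tilde\tau-\bar\tau)\chi_r-(\tilde R-\bar R)\chi_1.$$

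Condition on the first half and apply Lemma 10.1 on $\{n_s\ge M\gamma/8\}$. The first two terms contribute $O(\bar\tau^2h^2/(M\gamma))$. By (12), the last two contribute $O(h^2\bar\tau/(M\mu^\pi(s)))$. The event $\mathcal E^c$ contributes $O(\ell^4T^{-6})=O(1/M)$. ∎

### 10.2 Analysis of Algorithm 1

We use Lemma 12.1 of Powell et al. (2026) and the pathwise inequality established in the proof of their Lemma 12.2. Both derive from Wei et al. (2020). In our notation they say the following. Suppose that Lemma 10.2(i) holds in every episode and $\eta\le1/(540\ell^2)$. Then, at each state,
$$|\pi_{k+1}(a)-\pi_k(a)|\le240\,\eta\ell^2\pi_k(a).\tag{13}$$
Moreover, for every $\kappa$, with $\tilde\pi=(1-\frac1T)\pi^*+\frac1{AT}$ and $\hat g_0=0$,
$$\sum_{k\le\kappa}\langle\tilde\pi-\pi_k,\hat g_k\rangle\lesssim\frac{A\log T}\eta+\eta\sum_{k\le\kappa}\|\hat g_k-\hat g_{k-1}\|_{\pi_k}^2.\tag{14}$$

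*Proof of Theorem 5.2(i).* The condition on $\eta$ holds for $T\ge T_0$.

Let $\kappa$ be the number of episodes that begin before time $T$, and let the last one run to completion. This adds at most $2Mh$ steps in expectation. The event $\{k\le\kappa\}$ is known when episode $k$ begins. Writing $\bar\tau_k$ for the mean cycle length of $\pi_k$, we obtain
$$\mathbb ER_T\le2M\,\mathbb E\sum_{k\le\kappa}\bar\tau_k(J^*-J^{\pi_k})+2Mh,\qquad\mathbb E\kappa\le\mathbb E\sum_{k\le\kappa}\bar\tau_k\le\frac TM.$$
By (1), each summand equals $\sum_s\mu^{\pi^*}(s)\langle\pi^*-\pi_k,g^{\pi_k}\rangle(s)$. By Lemma 10.2(ii), replacing $\pi^*$ by $\tilde\pi$ in the inner product and $g^{\pi_k}$ by $\hat g_k$ changes the regret bound by $O(h)$.

For any two policies,
$$V_f^{\pi'}(s)-V_f^\pi(s)=\mathbb E_s^{\pi'}\sum_{t<\tau}\langle\pi'-\pi,Q_f^\pi\rangle(s_t).$$
It follows that $\|g^{\pi'}-g^\pi\|_\infty\lesssim h^3\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$. Together with (13), this gives for $k\ge2$
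$$\|\hat g_k-\hat g_{k-1}\|^2_{\pi_k}\lesssim\|\hat g_k-g^{\pi_k}\|^2_{\pi_k}+\|\hat g_{k-1}-g^{\pi_{k-1}}\|^2_{\pi_{k-1}}+\eta^2h^6\ell^4.$$
The term with $k=1$ is at most $4\ell^4$.

Insert these bounds in (14), average over $\mu^{\pi^*}$, and apply Lemma 10.2(iii) and Assumption 4.1. The result is
$$\mathbb ER_T\lesssim\frac{MA\log T}\eta+\frac{\eta h^2CT}M+M\eta\ell^4+\eta^3h^6\ell^4T+Mh.$$
The first two terms each equal $h\sqrt{CAT\log T}$. The others are bounded by a polynomial in $(h,\bar t,A,\log T)$, so they are smaller for $T\ge T_0$. ∎

### 10.3 Learners That Communicate

We use the algorithm FOCUS of Zamir et al. (2026, Section 3). Suppose the MDP is weakly communicating, its rewards are known, and its optimal bias has span at most $2h$. Over $T'$ steps, FOCUS then has expected regret $\tilde O(\sqrt{hSAT'}+hS^2A)$; take failure probability $1/T'$ in their bound. It follows deterministic stationary policies and changes policy $O(SA\log T')$ times.

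*Proof of Theorem 5.2(ii).* Let $T'=T\wedge\lfloor B/\lceil\log_2(2S)\rceil\rfloor$. At each time $t<T'$, the agent of the current state writes its name. Every agent can then compute the policy $\pi_t$ of FOCUS and follow it. From time $T'$ on, all agents follow $\pi_\iota$, where $\iota$ is uniform on $\{0,\dots,T'-1\}$ and is drawn from the seed.

By the Bellman equation,
$$\mathbb E\sum_{t<T'}(r_t-J^{\pi_t})=\mathbb E\sum_{t<T'}\big(V^{\pi_t}(s_t)-V^{\pi_t}(s_{t+1})\big)\lesssim hSA\log T'.$$
Hence $T'\,\mathbb E[J^*-J^{\pi_\iota}]=\tilde O(\sqrt{hSAT'}+hS^2A)$. The expected regret after time $T'$ is at most $T\,\mathbb E[J^*-J^{\pi_\iota}]+2h$.

Since $B\ge T/h$ and $S\le\bar t$, we have $T'\ge hS^3A$ for $T\ge T_0$. The total regret is therefore
$$\tilde O\big(T\sqrt{hSA/T'}\big)=\tilde O\big(\sqrt{hSAT(1+T/B)}\big).\qquad∎$$
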